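\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{ques}[thm]{Question}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\zs}[1]{\langle #1\rangle}

\begin{document}

\title[Indistinguishable Networks with No Common Tree]{Indistinguishable Phylogenetic Networks with No Common Tree}
\author{Claude}
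\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the Jukes-Cantor model, the site pattern distribution of any phylogenetic network determines the quartets that the network displays. We show that it need not determine a single displayed tree, even generically. For every $n\geq 700$ we construct two $n$-leaf networks, with exponentially many reticulations, whose models have the same variety and overlap in a set of full dimension, but which display no common tree. A tree displayed by one and a tree displayed by the other agree on only $O(\log n)$ leaves, the smallest order possible for two binary trees. We also show that the set of displayed trees already fails to be generically identifiable for 5-leaf orchard networks.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec: introduction}

When species hybridize or exchange genes, different sites in their genomes are inherited along different trees. A phylogenetic network records these possibilities in one graph, and the trees along which a site can be inherited are said to be \emph{displayed} by the network. Distinct networks can display the same weighted trees, and Pardi and Scornavacca \cite{PS} proposed that inference should not try to separate such networks. A sequence alignment, however, does not say which sites followed which tree. It is therefore not clear that even the displayed trees can be recovered from the distribution of site patterns.

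Gross and Long \cite{GL} studied identifiability from this distribution with tools from algebraic geometry. They proved that, under the Jukes-Cantor model, the semi-directed topology is generically identifiable among networks with a single cycle of length at least four. They also found a proper containment between the varieties of two networks with different embedded trees, and warned that further difficulties might appear with more reticulations. Their theorem has since been extended to the Kimura models \cite{HS}, to level-1 networks up to the treatment of triangles \cite{GIJJLM,BHIM}, and to triangle-free, strongly tree-child level-2 networks \cite{EFG}.

Several results suggest that the displayed trees might remain identifiable when the network itself is not. For binary level-1 networks with all cycles of length at least six, one variety is contained in another exactly when the sets of displayed trees are nested in the same way \cite[Theorem 1.3]{CFGHS}. For binary networks of arbitrary level, Englander et al.\ \cite{EFG} proved that networks displaying different sets of quartets have disjoint Jukes-Cantor models. Brits et al.\ \cite{BHIM} proved that a network can produce the Jukes-Cantor distribution of a tree only if it is a tree augmented with 2-blobs. Moreover, the familiar ambiguities, which come from 2-blobs, stacked reticulations \cite{Sul} and triangles \cite{GL,Cur}, leave the displayed tree topologies unchanged.

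Our main result is that the displayed trees can nevertheless be lost entirely. We write $\cM_\cN$ for the Jukes-Cantor model of $\cN$, with positive finite branch lengths and inheritance probabilities in $(0,1)$, and $\cV_\cN$ for its Zariski closure. We say that $\cN_1$ and $\cN_2$ are \emph{confounded} if $\cV_{\cN_1}=\cV_{\cN_2}$ and each network maps a nonempty open set of its parameters into the model of the other.

\begin{thm}
\label{thm: main}
For every $n\geq 700$ there are confounded $n$-leaf networks $\cN_1$ and $\cN_2$ that display no common tree. More precisely, if $\cT_i$ is displayed by $\cN_i$ and $A$ is any set of at least $72\log_2 n$ leaves, then $\cT_{1|A}$ and $\cT_{2|A}$ are not isomorphic, even as unlabeled trees. The two networks have no cycle of length less than four, and they have the same number of reticulations, which is less than $2n4^n$.
\end{thm}

Every tree displayed by $\cN_1$ is close to a caterpillar, while every tree displayed by $\cN_2$ has logarithmic diameter. The order $\log n$ cannot be lowered: Markin \cite{Mar} proved that, for an absolute constant $c>0$, any two unrooted binary trees on the same $n$ leaves agree on some set of at least $c\log n$ leaves. Theorem \ref{thm: main} also holds for the Cavender-Farris-Neyman (CFN) model and for both Kimura models (Proposition \ref{prop: kimura}).

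The networks in Theorem \ref{thm: main} have many stacked reticulations, that is, reticulations whose child is a reticulation. Our second result shows that displayed trees can be lost without stacks, and with only five leaves. It concerns \emph{orchard} networks, which are the networks obtained from a tree by adding horizontal transfers \cite{IJJM}.

\begin{thm}
\label{thm: orchard}
\leavevmode
\begin{enumerate}[(i)]
\item There are two confounded 5-leaf orchard networks, each displaying a tree that the other does not. They have no stacked reticulations and no cycle of length less than four, and they have the same number of reticulations, which is at most $200$.
\item For all sufficiently large $n$, there are two $n$-leaf orchard networks that have the same Jukes-Cantor variety and display no common tree.
\end{enumerate}
\end{thm}

By the theorem of Englander et al., five leaves is the minimum in (i). Part (ii) is only a statement about varieties, and we do not claim that those two models overlap.

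Unrestricted mixtures of trees are known to be badly non-identifiable \cite{MMS,CFK}. A network model is a much more constrained mixture. Its reticulations act independently, so adding reticulations to gain parameters also forces many new trees to be displayed. The main step in our proof is to show that these two effects can be separated. We construct a network with many independent roots whose model has the largest possible dimension, although no vertex is ancestral to more than six leaves. Joining the roots by two different trees then gives $\cN_1$ and $\cN_2$.

Section \ref{sec: networks} fixes the terminology and the model. Section \ref{sec: algebra} gives the algebraic background and a general way of producing confounded networks. In Section \ref{sec: results} we treat orchard networks and then prove Theorem \ref{thm: main}. Section \ref{sec: discussion} describes the limits of the examples and poses two questions.

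\section{Phylogenetic Networks and Their Trees}
\label{sec: networks}

A \emph{tree vertex} of a digraph has in-degree one and out-degree two, a \emph{reticulation} has in-degree two and out-degree one, and a \emph{leaf} has in-degree one and out-degree zero. An \emph{$n$-leaf network} is an acyclic digraph without parallel edges, consisting of one root of out-degree two, tree vertices, reticulations, and leaves labeled by $[n]=\{1,\dots,n\}$. Lengths of cycles are measured in the underlying undirected graph, with the root suppressed.

Keep one incoming edge at each reticulation. Each leaf then has a unique path to the root, which we call its \emph{lineage}. The union of the lineages, unrooted and with vertices of degree two suppressed, is a \emph{displayed tree}. We write $\cT_{|A}$ for the binary tree that $\cT$ induces on a set $A$ of leaves. A \emph{cherry} is a pair of leaves with a common neighbor.

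\begin{defn}
A \emph{multi-source network} $\cP$ is defined like a network, except that in place of the root it has one or more \emph{sources}. These have in-degree zero, out-degree one, and pairwise distinct children. Let $\cB$ be a rooted binary tree whose leaves are the sources of $\cP$. The network $\cP[\cB]$ is obtained by gluing $\cB$ to $\cP$ along the sources and suppressing them. We call $\cB$ the \emph{backbone}.
\end{defn}

We identify the edges of $\cP[\cB]$ with the edges of $\cP$ together with the interior edges of $\cB$.

\subsection{The Jukes-Cantor model}

Each vertex $v$ carries a random state $X_v$, which is one of the four DNA bases. The state of the root is uniform. In a multi-source network, the states of the sources are uniform and independent. An edge $e$ transmits the state of its tail with probability $a_e$, and otherwise transmits a new uniform state. A reticulation $v$ adopts the state transmitted by one of its incoming edges, chosen with probabilities $\delta_v$ and $1-\delta_v$. All of these choices are independent. For a network, this is the mixture over displayed trees used in \cite{GL}.

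The distribution at the leaves is a polynomial function $\psi_\cN$ of the parameters $a_e$ and $\delta_v$. Let $\Theta_\cN$ be the open cube on which all parameters lie in $(0,1)$, and let $\cM_\cN=\psi_\cN(\Theta_\cN)$. The value $a_e=1$ corresponds to an edge of length zero. The variety $\cV_\cN$ is irreducible, and it is also the closure of the image of $\psi_\cN$ over complex parameters. We use the same notation for multi-source networks. The identities that we derive probabilistically are polynomial, so they hold for complex parameters too.

\section{Algebraic Background and Confounded Networks}
\label{sec: algebra}

In \cite{GL}, two networks are called \emph{indistinguishable} if one variety contains the other. Generic identifiability requires that the parameters of one network that map into the model of another form a set of measure zero. Confounded networks are therefore indistinguishable, and they violate generic identifiability in both directions.

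\subsection{Fourier coordinates}

We use the Fourier transform of \cite{ES}. Identify the bases with $G=\mathbb Z_2\times\mathbb Z_2$, let $G^*=G\setminus\{0\}$, and put $\chi_g(X)=(-1)^{g\cdot X}$. A distribution is recorded by the vector $q$ with coordinates
$$q(g)=\mathbb E\prod_{x\in[n]}\chi_{g_x}(X_x),\qquad g\in G^n.$$
We call $g_x$ the \emph{label} of $x$. For $S\subseteq[n]$, let $q_S$ be the part of $q$ on those $g$ with $\{x: g_x\neq0\}=S$. We view $q_S$ as a function on $(G^*)^S$ or, after extending it by zero, as a vector indexed by $G^n$. The uniform distribution is the vector $u$ with $u(0)=1$ and all other coordinates zero.

Let $W_S$ be the space of complex functions on $(G^*)^S$ that vanish unless the labels sum to zero and that are invariant under permutations of $G^*$. The permutations of the four bases form the affine group of $G$. Hence a distribution is invariant under them exactly when it lies in
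$$\cL_n=u+\bigoplus_{|S|\geq 2}W_S .$$
In particular, every Jukes-Cantor variety lies in $\cL_n$. For $|S|=1,\dots,5$ the space $W_S$ has dimension $0,1,1,4,10$, so $\dim\cL_5=50$.

For a set $B$ of leaves, let $\zs{B}$ be the function that equals $1$ if $\sum_{x\in B}g_x=0$ and equals $0$ otherwise. For a partition $\pi$ of $S$, put $\zs{\pi}=\prod_{B\in\pi}\zs{B}\in W_S$. This is zero if $\pi$ has a block of size one.

\begin{ex}
The functions $\zs{12|34}$, $\zs{13|24}$, $\zs{14|23}$ and $\zs{1234}$ form a basis of $W_{[4]}$. For the tree $12|34$ with interior edge parameter $a$, the function $q_{[4]}$ is a positive multiple of $(1-a)\zs{12|34}+a\zs{1234}$. So, for any network, the coefficient of $\zs{12|34}$ is positive exactly when that quartet is displayed. This recovers the quartet theorem of \cite{EFG}.
\end{ex}

From five leaves on, the nonzero functions $\zs\pi$ are linearly dependent. The next lemma is the multilinear case of Weyl's theorem on vector invariants of the symmetric group \cite{Weyl}. We include a short proof.

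\begin{lemma}
\label{lem: weyl}
The space $W_S$ is spanned by the functions $\zs\pi$ for which every block of $\pi$ has size $2$, $3$ or $4$.
\end{lemma}

\begin{proof}
A function of site patterns that is invariant under permuting the bases depends only on the partition of $S$ by equal states. By induction on the number of blocks, every such function is a linear combination of the uniform distributions on patterns constant on the blocks of $\pi$, as $\pi$ varies. The transforms of these distributions restrict to $\zs\pi$ on $(G^*)^S$. So the functions $\zs\pi$ span $W_S$.

It remains to write $\zs B$, for $|B|\geq5$, in terms of partitions of $B$ with at least two blocks. If five nonzero labels sum to zero, then one value occurs three times and the other two occur once, so exactly three pairs sum to zero. Write $B$ as a disjoint union $\{1,2,3,4\}\cup C$. Let $\nu$ range over the ten partitions of $B$ obtained by splitting the five objects $1,2,3,4,C$ into a pair and a triple. Distinguishing whether or not the labels on $C$ sum to zero gives
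$$\zs B=\zs{1234}\zs C+\tfrac13\,(1-\zs C)\sum_\nu\zs\nu .$$
Finally, $\zs C\zs\nu=\zs{\nu'}$, where $\nu'$ arises from $\nu$ by making $C$ a separate block.
\end{proof}

\subsection{Changing the backbone}

\begin{defn}
A multi-source network $\cP$ on $[n]$ is \emph{full} if $\cV_\cP=\cL_n$.
\end{defn}

\begin{prop}
\label{prop: backbone}
If $\cP$ is full, then for any two backbones $\cB_1$ and $\cB_2$ the networks $\cP[\cB_1]$ and $\cP[\cB_2]$ are confounded. Both varieties equal $\cL_n$, and the two models share a nonempty open subset of $\cL_n(\rr)$.
\end{prop}

\begin{proof}
Write the parameterization of $\cP[\cB_i]$ as $\psi_i(\theta,\eta)$. Here $\theta$ lists the parameters of $\cP$, and $\eta$ lists those of the $k$ interior edges of $\cB_i$. At $\eta=\mathbf 1$, all interior vertices of the backbone have the same state. Thus $\varphi(\theta)=\psi_i(\theta,\mathbf 1)$ does not depend on $i$.

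If $a_e=0$ on every edge that leaves a source, then these edges transmit independent uniform states, as they do in $\cP$. So the complex image of $\varphi$ contains that of $\psi_\cP$, and it is dense in $\cL_n$. The differential of $\varphi$ therefore has rank $\dim\cL_n$ outside a proper algebraic set. Choose $\theta_0\in\Theta_\cP$ outside this set.

The map $(\theta,\eta)\mapsto(\psi_i(\theta,\eta),\eta)$ from $\Theta_\cP\times\rr^k$ to $\cL_n(\rr)\times\rr^k$ is a submersion at $(\theta_0,\mathbf 1)$. Its image contains a product $U_i\times O_i$ of open neighborhoods of $\varphi(\theta_0)$ and $\mathbf 1$. Since $O_i$ meets $(0,1)^k$, we have $U_i\subseteq\cM_{\cP[\cB_i]}$. Thus $U_1\cap U_2$ is a nonempty open set contained in both models. Its preimage in each parameter cube is nonempty and open, and its Zariski closure is $\cL_n$.
\end{proof}

\begin{rmk}
The proof applies to almost every $\theta_0\in\Theta_\cP$, and $\psi_1(\theta_0,\eta)$ lies in $U_1\cap U_2$ once the interior backbone edges are short enough. In particular, the overlap is not caused by saturation. It contains distributions for which all edges of both networks are arbitrarily short.
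\end{rmk}

\subsection{Cumulants}

We also use cumulant coordinates; see \cite{SZ} for their role in algebraic statistics. For a partition $\tau$ with $k$ blocks, let $\mu(\tau)=(-1)^{k-1}(k-1)!$. Define
\begin{equation}
\label{eq: cumulant}
\kappa_S=\sum_{\tau}\mu(\tau)\prod_{A\in\tau}q_A\ \in W_S,
\end{equation}
where $\tau$ ranges over the partitions of $S$. Equivalently, fix nonzero labels on all leaves and work in $\cc[t_1,\dots,t_n]/(t_1^2,\dots,t_n^2)$. Then $\kappa_S$ is the coefficient of $\prod_{x\in S}t_x$ in $\log Q$, where
$$Q(t)=\mathbb E\prod_x\bigl(1+t_x\chi_{g_x}(X_x)\bigr).$$
The map $q\mapsto(\kappa_S)_{|S|\geq2}$ is triangular, so it is a bijection from $\cL_n$ onto $\bigoplus_{|S|\geq2} W_S$. For a multi-source network with leaf set $S$, we call $\kappa_S$ its \emph{top cumulant}.

\section{Non-identifiability of Displayed Trees}
\label{sec: results}

By Proposition \ref{prop: backbone}, we need full networks that leave a trace of the backbone in the displayed trees. We give two constructions.

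\subsection{Orchard networks}

Let $n\geq5$. Start with $n$ disjoint directed \emph{lines}, where line $x$ runs from a source down to the leaf $x$. To perform the \emph{transfer} $z\to y$, subdivide the lowest edges of lines $z$ and $y$, and add an edge from the new vertex on line $z$ to the new vertex on line $y$. A sequence $s$ of transfers defines a multi-source network $\cP(s)$. Each network $\cP(s)[\cB]$ is a tree with horizontal arcs added, and so it is orchard \cite{IJJM}.

We call a transfer \emph{admissible} if it is $j\to j+1$ for some $j$, or if it goes in either direction along one of the five pairs
\begin{equation}
\label{eq: pairs}
12,\quad 13,\quad 23,\quad 24,\quad 34.
\end{equation}
These are the edges of the two triangles $\{1,2,3\}$ and $\{2,3,4\}$.

\begin{lemma}
\label{lem: diamond}
For $k\geq4$, the space $W_{[k]}$ is spanned by those $\zs\pi$ for which some block of $\pi$ contains a pair from \eqref{eq: pairs}.
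\end{lemma}

\begin{proof}
Suppose that $w\in W_{[k]}$ satisfies $\sum_g w(g)\zs\pi(g)=0$ for all these $\pi$. We must show that $w=0$. Consider the function
$$F(X)=\sum_g w(g)\prod_x\chi_{g_x}(X_x)$$
of site patterns. It is invariant under permuting the bases, and its sum over any one coordinate is zero. For each of the given $\pi$, its average over the patterns constant on the blocks of $\pi$ is also zero. By induction on the number of distinct states in $X$, it follows that $F(X)=0$ whenever $X_y=X_z$ for a pair $yz$ in \eqref{eq: pairs}.

If $F(X)\neq0$ and $X_1\neq X_4$, then $X_1,\dots,X_4$ are all distinct. The sum of $F$ over the second coordinate then has exactly one nonzero term, a contradiction. So $F$ vanishes unless $X_1=X_4$. Summing over the first coordinate now gives $F=0$, and hence $w=0$.
\end{proof}

The next proof uses the orbit argument familiar from control theory. Lie algebras of substitution matrices appear in phylogenetics in \cite{SFJ}.

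\begin{prop}
\label{prop: transfers}
There is a sequence $s$ of at most $\dim\cL_n$ admissible transfers for which $\cP(s)$ is full.
\end{prop}

\begin{proof}
Let $d_x$ be the operator that multiplies $q(g)$ by the indicator of $g_x\neq0$. Let $(R_{yz}q)(g)=q(g')$, where $g'_y=0$, $g'_z=g_y+g_z$, and the other labels are unchanged. Multiplying the parameter of the pendant edge of $x$ by $e^t$ applies $\exp(td_x)$ to $q$. Appending the transfer $z\to y$ with inheritance probability $\delta$, and with parameter $1$ on the new edges, applies $(1-\delta)I+\delta R_{yz}$. Since $R_{yz}$ is idempotent, this equals $\exp(t(R_{yz}-I))$ when $\delta=1-e^{-t}$.

Taking $\delta=0$ shows that appending a transfer can only enlarge the variety. Start from the empty sequence, whose variety is $\{u\}$, and append admissible transfers for as long as one of them increases the dimension. This stops after at most $\dim\cL_n$ steps, at a variety $\cV$. By irreducibility, no admissible transfer enlarges $\cV$.

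Let $\fg$ be the Lie algebra of the group of invertible linear maps that preserve $\cV$. It contains every $d_x$, and it contains $R_{yz}-I$ whenever $z\to y$ is admissible. Put $\Lambda=\fg u$. The orbit of $u$ lies in $\cV$, so $\dim\cV\geq\dim\Lambda$. It suffices to show that $\Lambda$ contains every $W_S$ with $|S|\geq2$.

\medskip
\noindent\emph{Step 1: Operators that preserve $\Lambda$.}
For an admissible transfer $z\to y$, write
$$R_{yz}-I=-d_y+h_{yz}+m_{yz}+c_{yz}.$$
Here $h_{yz}q$, $m_{yz}q$ and $c_{yz}q$ agree with $R_{yz}q$ at those $g$ with $g_y\neq0$ and, respectively,
$$g_z=0,\qquad g_z\notin\{0,g_y\},\qquad g_z=g_y,$$
and they vanish elsewhere. The operators $h_{yz}$, $m_{yz}$, $c_{yz}$ are eigenvectors for the bracket with $\sum_x d_x$, with eigenvalues $0,1,2$. Their sum lies in $\fg$, so each of them does.

Let $\mathcal A$ be the associative algebra of all operators that map $\Lambda$ into itself. If $Y,Z\in\fg$ and $Yu=0$, then $Y(Zu)=[Y,Z]u\in\Lambda$. So $\mathcal A$ contains every element of $\fg$ that kills $u$. In particular, it contains $h_{yz}$ and $m_{yz}$.

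Let $\{x,y,z\}$ be one of the two triangles, in any order, and let $v$ be one of its vertices. Define $(f_x^vq)(g)$ to be zero unless $g_x\neq0$ and $g_y=g_z\neq0$. In that case let it be $q(g')$, where $g'$ has the label $g_x$ at $v$, has zero at the other two vertices of the triangle, and agrees with $g$ elsewhere. Showing only the labels at $x,y,z$, we have
\begin{align*}
(c_{xz}q)(g)&=\mathbf 1[g_x=g_z\neq0]\;q(0,g_y,0),\\
(h_{xy}c_{yz}q)(g)&=\mathbf 1[g_x=g_z\neq0,\ g_y=0]\;q(0,0,0),\\
(c_{yz}h_{xy}q)(g)&=\mathbf 1[g_y=g_z\neq0,\ g_x\neq0]\;q(0,g_x,0).
\end{align*}
Therefore $f_x^y+f_y^y=c_{xz}-[h_{xy},c_{yz}]$. This operator lies in $\fg$ and kills $u$, so it lies in $\mathcal A$. Multiplying on the right by $h_{yv}$ when $v\neq y$ gives $f_x^v+f_y^v\in\mathcal A$ for every $v$. This holds for all three pairs in the triangle, so
$$2f_x^x=(f_x^x+f_y^x)+(f_x^x+f_z^x)-(f_y^x+f_z^x)\in\mathcal A .$$

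\medskip
\noindent\emph{Step 2: Induction on $k=|S|$.}
If $j\in S$ and $j+1\notin S$, then $h_{j+1,j}$ maps $W_S$ onto $W_{S'}$, where $S'$ arises from $S$ by replacing $j$ with $j+1$. Every $k$-element set is reached from $[k]$ by such replacements. So it is enough to prove that $W_{[k]}\subseteq\Lambda$.

For $k=2$, this space is spanned by $c_{12}u$. Let $k\geq3$, and let $\{x,y,z\}\subseteq[k]$ be one of the triangles. If $y$ and $z$ lie in the same block of a partition $\pi$ of $[k]$, then
$$\zs\pi=m_{yz}\zs{\pi-y}+f_x^x\zs{\pi-y-z},$$
where the minus signs denote deletion of elements. Indeed, the two terms account for $g_y\neq g_z$ and $g_y=g_z$. By induction and Step 1, $\zs\pi\in\Lambda$. These functions span $W_{[k]}$. This is clear for $k=3$, and it is Lemma \ref{lem: diamond} for $k\geq4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: orchard}]
(i) Let $H$ be the graph on $[5]$ whose edges are the pairs \eqref{eq: pairs} and $45$. Proposition \ref{prop: transfers} gives a full network with at most $50$ transfers along edges of $H$. The graph $H$ has diameter three. By inserting at most three transfers along $H$ between consecutive ones, we can arrange that the recipient of each transfer is the donor of the next. The resulting sequence $s$ has length at most $200$, and $\cP(s)$ is still full, since the new transfers can be given probability zero. The child of every reticulation is now a tree vertex or a leaf.

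Let $\cT_1$ be the 5-leaf tree with cherries $14$ and $25$, and let $\cT_2$ be the one with cherries $14$ and $35$. None of these cherries is an edge of $H$. Root each $\cT_i$ on an interior edge and use it as a backbone to form $\cN_i=\cP(s)[\cT_i]$. These networks are confounded by Proposition \ref{prop: backbone}.

If no transfer edge is kept, then $\cN_i$ displays $\cT_i$. Otherwise, let $z\to y$ be the last transfer in $s$ whose edge is kept. Below it each lineage stays on its own line, so the displayed tree has the cherry $yz$, which is an edge of $H$. Hence $\cN_1$ does not display $\cT_2$, and $\cN_2$ does not display $\cT_1$.

Finally, the transfer edges form a matching, and the remaining edges form a subdivision of $\cT_i$. A cycle of length at most three would contain exactly one transfer edge, and this edge would join the two lines of a cherry of $\cT_i$. There is no such transfer.

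\medskip
(ii) Take $s$ from Proposition \ref{prop: transfers}, and let $\cN=\cP(s)[\cB]$ with $\cB=(\cdots((1,2),3),\dots,n)$. Then $\cV_\cN=\cL_n$, and the same holds after any relabeling of the leaves. We bound the number of trees that $\cN$ displays.

Follow the lineages upward, treating lineages that have merged as one. Call those on lines $1,\dots,4$ \emph{active} and the others \emph{waiting}. The waiting lineages keep their order, and two of them can merge only if they are consecutive. Only the first waiting lineage can become active, and an active lineage stays active. The backbone $\cB$ continues this process: it merges the active lineages and then absorbs the waiting ones in order.

A displayed tree is therefore determined by two pieces of data. The first is the ordered forest of plane binary trees on $5,\dots,n$ that the waiting lineages carry when they become active. There are at most $4^n$ such forests. The second is a list of at most $2n$ steps, each of which activates the next waiting lineage or merges one of the at most $\binom52$ pairs of active lineages. There are at most $12^{2n}$ such lists. So $\cN$ displays at most $576^n$ trees.

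At most $n2^n$ permutations of $[n]$ carry one given binary tree to another. For large $n$ we have $n2^n\,576^{2n}<n!$, so some relabeling of $\cN$ displays no tree that $\cN$ displays.
\end{proof}

\subsection{Confounded networks with no common tree}

We now build a full network in which the lineages cannot all meet below the backbone. It is assembled from many small networks by an operation under which cumulants add.

Let $\cC_1,\dots,\cC_r$ be disjoint multi-source networks with leaf sets $S_i\subseteq[n]$, and suppose that each $x\in[n]$ lies in at least two of these sets. For each $x$, delete the leaves labeled $x$, and merge their pendant edges through a path of new reticulations that ends in a single leaf $x$. We call this path the \emph{funnel} of $x$, and we call the result the \emph{superposition} of the $\cC_i$.

\begin{lemma}
\label{lem: superposition}
Suppose that the $\cC_i$ can be given complex parameters so that, for every $S\subseteq[n]$ with $|S|\geq2$, the top cumulants of the $\cC_i$ with $S_i=S$ span $W_S$. Then the superposition is full.
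\end{lemma}

\begin{proof}
Give the new edges parameter $1$ and the new reticulations probability $1/2$. Each leaf $x$ then copies its state from $\cC_i$ with some probability $w_{ix}$, which is positive exactly when $x\in S_i$. These choices are independent. Let $X_{ix}$ be the state of $x$ in $\cC_i$. Since $t_x^2=0$,
$$1+t_x\sum_i w_{ix}\chi_{g_x}(X_{ix})=\prod_i\bigl(1+w_{ix}t_x\chi_{g_x}(X_{ix})\bigr).$$
The $\cC_i$ are independent, so $Q(t)=\prod_iQ_{\cC_i}\bigl((w_{ix}t_x)_x\bigr)$. Taking logarithms gives
$$\kappa_S=\sum_{i:\,S\subseteq S_i}\Bigl(\prod_{x\in S}w_{ix}\Bigr)\kappa_S(\cC_i).$$

Choose a leaf $x_i$ of each $\cC_i$, and multiply the parameter of its pendant edge by a variable $\lambda_i$. This multiplies $\kappa_S(\cC_i)$ by $\lambda_i$ if $x_i\in S$, and does not change it otherwise. So the cumulant vector of the superposition has the form $v_0+\sum_i\lambda_iv_i$. The component of $v_i$ in $W_S$ is zero unless $S\subseteq S_i$, and for $S=S_i$ it is a nonzero multiple of the top cumulant of $\cC_i$. By induction on $|S|$, the span of $v_1,\dots,v_r$ contains every $W_S$. Hence every point of $\cL_n$ is attained for some complex $\lambda_1,\dots,\lambda_r$.
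\end{proof}

It remains to produce all top cumulants from networks in which every vertex has few descendant leaves.

\begin{defn}
A \emph{marked partition} of $S$ is an ordered partition $B_1|\cdots|B_k$ with $2\leq|B_j|\leq4$, together with two distinct elements $\ell_j,r_j$ of each block $B_j$. Its \emph{chain} is the following multi-source network on $S$.
\begin{enumerate}[(i)]
\item For each $j$, take a source whose child is the root of a binary tree with leaf set $B_j$.
\item For each $j<k$, delete the leaves $r_j$ and $\ell_{j+1}$, and direct their two pendant edges into a new reticulation. The child of this reticulation is a new tree vertex, whose children are the leaves $r_j$ and $\ell_{j+1}$.
\end{enumerate}
We call $\{r_j,\ell_{j+1}\}$ the $j$th \emph{link}.
\end{defn}

The underlying undirected graph of a chain is a tree. The leaves below the $j$th source lie in $B_j\cup\{r_{j-1},\ell_{j+1}\}$, so there are at most six of them.

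We give parameter $1$ to every edge of a chain that does not enter a reticulation. For each of the two edges entering the $j$th reticulation, we multiply the edge parameter by the inheritance probability. We write $\alpha_j$ for the product on the side of source $j$, and $\beta_j$ for the product on the side of source $j+1$. These can be arbitrary complex numbers.

\begin{ex}
Take $B_1=\{1,2\}$ and $B_2=\{3,4\}$, with link $\{2,3\}$. Then $q_{1234}=0$ and $q_{14}=0$, while
$$q_{12}=\alpha_1\zs{12},\quad q_{13}=\alpha_1\zs{13},\quad q_{24}=\beta_1\zs{24},\quad q_{34}=\beta_1\zs{34}.$$
So $\kappa_{1234}=-\alpha_1\beta_1(\zs{12|34}+\zs{13|24})$. The top cumulant is nonzero although leaves $1$ and $4$ have no common ancestor.
\end{ex}

\begin{lemma}
\label{lem: chains}
For $|S|\geq2$, the top cumulants of the chains on $S$, over all complex parameters, span $W_S$.
\end{lemma}

\begin{proof}
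Let $K$ be their span. By Lemma \ref{lem: weyl}, it suffices to show that $\zs\pi\in K$ for every partition $\pi$ of $S$ whose blocks have size at most four. We use downward induction on the number $k$ of blocks. If $\pi$ has a singleton block, which is always the case when $k>|S|/2$, then $\zs\pi=0$. Otherwise, order and mark its blocks in any way.

For $J\subseteq[k-1]$, let $\pi_J$ arise from $\pi$ by exchanging $r_j$ and $\ell_{j+1}$ for all $j\in J$. The links are disjoint, so these exchanges commute. Put
$$F_i(\pi)=\sum_{J\subseteq[i]}\zs{\pi_J},\qquad 0\leq i\leq k-1 .$$

\medskip
\noindent\emph{Step 1: $F_{k-1}(\pi)\in K$ for every marked partition $\pi$ with $k$ blocks.}
Let $Y_j$ be the state of source $j$, and let $Z_j$ be the common state of the two leaves of link $j$. Given the sources, the $Z_j$ are independent, and for $g\neq0$,
\begin{equation}
\label{eq: link}
\mathbb E[\chi_g(Z_j)\mid Y_1,\dots,Y_k]=\alpha_j\chi_g(Y_j)+\beta_j\chi_g(Y_{j+1}).
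\end{equation}
So each $q_A$ is a polynomial of degree at most one in the pair $(\alpha_j,\beta_j)$, and it does not involve this pair if $A$ misses link $j$.

Let $\gamma$ be the coefficient of $\prod_{j<k}\alpha_j\beta_j$ in $\kappa_S$. A coefficient of a polynomial lies in the span of its values, so $\gamma\in K$. By the degree bound, a partition $\tau$ in \eqref{eq: cumulant} contributes to $\gamma$ only if it is \emph{separating}, meaning that the two leaves of every link lie in different blocks.

For a separating $\tau$, expand $\prod_{A\in\tau}q_A$ using \eqref{eq: link}. Each term assigns every leaf of link $j$ either to source $j$, with weight $\alpha_j$, or to source $j+1$, with weight $\beta_j$. All other leaves are assigned to their own sources. If $\sigma$ is the partition of $S$ by assigned source, the term is its weight times $\zs{\tau\wedge\sigma}$, where $\wedge$ denotes the common refinement. The weight is $\prod_j\alpha_j\beta_j$ exactly when each link sends one leaf to each side, and these assignments give the partitions $\pi_J$. Therefore
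\begin{equation}
\label{eq: gamma}
\gamma=\sum_{J\subseteq[k-1]}\ \sum_{\tau\text{ separating}}\mu(\tau)\zs{\tau\wedge\pi_J}.
\end{equation}

If $\tau\wedge\pi_J\neq\pi_J$, then $\tau\wedge\pi_J$ has more than $k$ blocks, each of size at most four, and the term lies in $K$ by induction. The remaining $\tau$ are the separating coarsenings of $\pi_J$. The links join consecutive blocks of $\pi_J$. So these $\tau$ correspond to the partitions of a path on $k$ vertices into independent sets. Counting the proper colorings of this path with $t$ colors gives
$$\sum_\tau t(t-1)\cdots(t-|\tau|+1)=t(t-1)^{k-1}.$$
Comparing the coefficients of $t$, we find $\sum_\tau\mu(\tau)=(-1)^{k-1}$. Thus \eqref{eq: gamma} says that $\gamma\equiv(-1)^{k-1}F_{k-1}(\pi)$ modulo $K$, which proves the claim.

\medskip
\noindent\emph{Step 2: Removing the exchanges.}
Let $1\leq i\leq k-1$, and suppose that $F_i(\pi')\in K$ for every marked partition $\pi'$ with $k$ blocks. Fix a marked partition $\pi$ with $k$ blocks. Permuting the three leaves $r_i,\ell_{i+1},r_{i+1}$ among their three positions gives six marked partitions $\pi'$.

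The exchanges with $j<i$ do not touch these positions, and the last two positions lie in the same block. Hence $F_{i-1}(\pi')$ depends only on the leaf $x$ in the first position, and we call it $E_x$. If $y$ is the leaf in the second position, then $F_i(\pi')=E_x+E_y$. All three pairwise sums lie in $K$, so each $E_x$ does. In particular, $F_{i-1}(\pi)\in K$.

Starting from Step 1 and decreasing $i$, we obtain $\zs\pi=F_0(\pi)\in K$.
\end{proof}

We can now assemble the two networks.

\begin{proof}[Proof of Theorem \ref{thm: main}]
For each $S\subseteq[n]$ with $|S|\geq2$, use Lemma \ref{lem: chains} to choose $\dim W_S$ chains on $S$, with parameters, whose top cumulants form a basis of $W_S$. Let $\cP$ be the superposition of all these chains. It is full by Lemma \ref{lem: superposition}. There are $\dim\cL_n<4^n$ chains. Each has fewer than $n$ links and adds at most $n$ reticulations to the funnels, so $\cP$ has fewer than $2n4^n$ reticulations.

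Assign to each source of $\cP$ a six-element subset of $[n]$ that contains all leaves below it. Sources with the same subset form a \emph{class}. The number $m$ of classes satisfies $m\leq\binom n6<n^6/2^9$, so
$$h:=\lceil\log_2m\rceil<6\log_2n-8 .$$
Choose a rooted binary tree on each class. Let $\cB_1$ join these $m$ trees by a rooted caterpillar, and let $\cB_2$ join them by a rooted binary tree of height $h$. The networks $\cN_i=\cP[\cB_i]$ have the same reticulations, and they are confounded by Proposition \ref{prop: backbone}.

\medskip
\noindent\emph{Displayed trees.}
Let $\cT_i$ be displayed by $\cN_i$, and let $A$ be a set of at least two leaves. At most six lineages pass through the sources of any one class. Hence, before unrooting, $\cT_{i|A}$ is obtained as follows. Restrict the tree that joins the classes to those classes used by the lineages of $A$, and replace each of its leaves by a rooted binary tree with at most six leaves.

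At least $|A|/6$ classes are used, and a restriction of a caterpillar is a caterpillar. So $\cT_{1|A}$ contains a path with at least $|A|/6-1$ edges. The rooted version of $\cT_{2|A}$ has height at most $h+5$, so every path in $\cT_{2|A}$ has at most $2h+10$ edges. If the two unlabeled trees are isomorphic, then
$$|A|\leq12h+66<72\log_2n .$$
For $n\geq700$ we have $n\geq72\log_2n$. Taking $A=[n]$ shows that $\cT_1\neq\cT_2$.

\medskip
\noindent\emph{Cycles.}
The vertices of $\cN_i$ fall into parts, each of which induces a tree: the interior of the backbone, the interiors of the chains, and the funnels. Every other edge joins a chain to the backbone or to a funnel, and at most one edge joins a given chain to a given funnel. A cycle through a funnel therefore meets two chains and a fourth part. A cycle that avoids the funnels enters and leaves some chain by two different source edges. It then has at least three vertices in that chain and one in the backbone. Since $\cB_i$ has more than two leaves, a cycle through the backbone contains a backbone vertex other than the root. So every cycle has length at least four.
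\end{proof}

\begin{rmk}
Take the pair for $n=700$, and replace one leaf by the same rooted tree in both networks. The new distributions are the same polynomial function of the old distributions and the new parameters, so the networks remain confounded. Thus, for all $n\geq700$, there are confounded networks with no common tree whose number of reticulations does not depend on $n$.
\end{rmk}

The construction is not special to the Jukes-Cantor model. For the Kimura models K2P and K3P, we take the transition matrices to be exponentials of rate matrices with positive off-diagonal entries.

\begin{prop}
\label{prop: kimura}
The networks in Theorem \ref{thm: main} can be chosen to be confounded under the CFN, K2P and K3P models as well.
\end{prop}

\begin{proof}
Fix $c\in G^*$. The CFN parameterization is obtained from the Jukes-Cantor one by keeping the coordinates with $g\in\{0,c\}^n$. So networks that are confounded under Jukes-Cantor are confounded under CFN.

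Let $\Gamma$ be the trivial group for K3P, and the group of permutations of $G^*$ that fix $c$ for K2P. Each edge parameter is now a $\Gamma$-invariant function on $G^*$. The space $W_S$ is replaced by the space $W_S^\Gamma$ of $\Gamma$-invariant functions that vanish unless the labels sum to zero. The allowed parameters on an edge form an open set with the identity in its closure, so the proof of Proposition \ref{prop: backbone} is unchanged. So is the proof of Lemma \ref{lem: superposition}.

The span of the top cumulants of chains contains $W_S$ by Lemma \ref{lem: chains}. By varying the pendant edges, we see that it is closed under multiplication by any $\Gamma$-invariant function of one label. Let $g\in(G^*)^S$ have sum zero, and start from the indicator of its orbit under all permutations of $G^*$, which lies in $W_S$. For K3P, multiply it by the indicators that each $x$ has label $g_x$. For K2P, multiply it by the indicator that $c$ occurs in exactly the same positions as in $g$. In both cases the result is the indicator of the $\Gamma$-orbit of $g$. So the top cumulants span $W_S^\Gamma$.

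Now include bases of chains for all three four-state models in the superposition. Each model needs fewer than $4^{n-1}$ chains, so the rest of the proof of Theorem \ref{thm: main} applies.
\end{proof}

\section{Discussion and Open Problems}
\label{sec: discussion}

The theorem of Gross and Long and its successors identify a network within a restricted class. Our examples show that some restriction is needed even for the much weaker goal of finding the approximate shape of one displayed tree. They also locate the boundary for arbitrary networks under the Jukes-Cantor model: the displayed trees on four leaves are identifiable \cite{EFG}, and those on five leaves are not, even generically. In addition, the correspondence between nested varieties and nested sets of displayed trees in \cite{CFGHS} does not extend to orchard networks without stacks or triangles.

The examples have limitations. Their varieties fill $\cL_n$, which requires a number of reticulations exponential in $n$, and none of the networks is tree-child. We have not estimated the size of the overlap, and we have not tried to optimize the constants $700$, $72$ and $200$. The examples therefore do not rule out identifiability for networks with few reticulations.

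\begin{ques}
What is the smallest number of reticulations for which two confounded networks can display different sets of trees?
\end{ques}

By Theorem \ref{thm: orchard}(i), the answer is at most $200$. If stacks are allowed, the proof needs no inserted transfers, and the bound improves to $50$.

There is also a gap between our two theorems. The orchard networks in Theorem \ref{thm: orchard}(ii) cannot be separated by any phylogenetic invariant, but they might be separated by inequalities.

\begin{ques}
Must two confounded orchard networks display a common tree?
\end{ques}

\begin{thebibliography}{99}

\bibitem{BHIM} J. Brits, N. Holtgrefe, L. van Iersel, and S. Martin. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919, 2026.

\bibitem{CFGHS} M. Casanellas, J. Fern\'andez-S\'anchez, E. Gross, B. Hollering, and S. Sullivant. Phylogenetic networks evolving under equivariant models. arXiv:2612.22781, 2026.

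\bibitem{CFK} M. Casanellas, J. Fern\'andez-S\'anchez, and A. M. Kedzierska. The space of phylogenetic mixtures for equivariant models. \emph{Algorithms Mol. Biol.}, 7:33, 2012.

\bibitem{Cur} B. Currie, A. K. Englander, J. A. Esparza-Lozano, E. Gross, M. Hill, C. Long, D. Olds, K. O'Connor, U. Ranasinghe, and C. Sum. Semialgebraic conditions for identifying triangles in phylogenetic networks. arXiv:2606.26673, 2026.

\bibitem{EFG} A. K. Englander, M. Frohn, E. Gross, N. Holtgrefe, L. van Iersel, M. Jones, and S. Sullivant. Identifiability of phylogenetic level-2 networks under the Jukes-Cantor model. bioRxiv preprint, 2025.

\bibitem{ES} S. N. Evans and T. P. Speed. Invariants of some probability models used in phylogenetic inference. \emph{Ann. Statist.}, 21:355--377, 1993.

\bibitem{GIJJLM} E. Gross, L. van Iersel, R. Janssen, M. Jones, C. Long, and Y. Murakami. Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes. \emph{J. Math. Biol.}, 83:32, 2021.

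\bibitem{GL} E. Gross and C. Long. Distinguishing phylogenetic networks. \emph{SIAM J. Appl. Algebra Geom.}, 2:72--93, 2018. arXiv:1706.03060.

\bibitem{HS} B. Hollering and S. Sullivant. Identifiability in phylogenetics using algebraic matroids. \emph{J. Symbolic Comput.}, 104:142--158, 2021.

\bibitem{IJJM} L. van Iersel, R. Janssen, M. Jones, and Y. Murakami. Orchard networks are trees with additional horizontal arcs. \emph{Bull. Math. Biol.}, 84:76, 2022.

\bibitem{Mar} A. Markin. On the extremal maximum agreement subtree problem. \emph{Discrete Appl. Math.}, 285:612--620, 2020. arXiv:1812.06951.

\bibitem{MMS} F. A. Matsen, E. Mossel, and M. Steel. Mixed-up trees: the structure of phylogenetic mixtures. \emph{Bull. Math. Biol.}, 70:1115--1139, 2008.

\bibitem{PS} F. Pardi and C. Scornavacca. Reconstructible phylogenetic networks: do not distinguish the indistinguishable. \emph{PLoS Comput. Biol.}, 11:e1004135, 2015.

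\bibitem{SZ} B. Sturmfels and P. Zwiernik. Binary cumulant varieties. \emph{Ann. Comb.}, 17:229--250, 2013.

\bibitem{Sul} S. Sullivant. Phylogenetic network models as graphical models. Preprint, 2025.

\bibitem{SFJ} J. G. Sumner, J. Fern\'andez-S\'anchez, and P. D. Jarvis. Lie Markov models. \emph{J. Theoret. Biol.}, 298:16--31, 2012.

\bibitem{Weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.

\end{thebibliography}

\end{document}
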